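\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dec}{\mathrm{dec}}

\title{Local $c/\mu$-Rules and the Price of Decentralization in Group-Server Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the on/off scheduling of servers in an open Jackson network of $N$ stations, each with several groups of heterogeneous servers. For one station, the optimal policy is a known index policy, which becomes the $c/\mu$-rule under scale economies. For a network, the optimal policy depends on all queue lengths. We determine how much is lost when each station looks only at its own queue. For every centralized policy there is a decentralized one whose operating cost is at most $1+\alpha$ times as large and whose mean delay is $O(\alpha^{-1}\sqrt{\log N})$ times as large. The constant is absolute: it does not depend on the routing, the loads, the service rates or the costs. The order $\sqrt{\log N}$ is exact, even for stations in series with two groups each. Consequently, running the single-station optimal rule at every station minimizes holding plus operating cost within a factor $O(\sqrt{\log N})$, and the worst-case factor is $(\log N)^{1/2+o(1)}$. The main tool is an inequality, valid under every policy, between the mean population of a network and the variability of its service rates.
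\end{abstract}

\section{Introduction}\label{sec:intro}
A \emph{group-server queue} \cite{Li17} is one waiting line attended by groups of servers that differ in speed $\mu$ and running cost $c$. Its controller decides which servers work at each queue length. Xia, Zhang, Li and Glynn \cite{Xia18} showed that holding plus operating cost is minimized by an index policy. Under \emph{scale economies}, meaning that groups with smaller $c/\mu$ are also faster, this policy switches the groups on in increasing order of $c/\mu$, at a sequence of thresholds. They also pointed to networks of such queues as a subject for further work. Networks are how these queues often occur.

\begin{itemize}
\item Multi-tier computing: a request passes through web, application and storage tiers, possibly several times. Each tier has several generations of machines and its own autoscaler.
\item Multi-stage service: a case moves between departments and may be sent back. Each department has regular staff and a more expensive overflow pool, and its manager sees only the local backlog.
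\end{itemize}

With $N$ stations, the control problem is a Markov decision process on $\mathbb N^N$. The practical alternative is to let each station use the rule that would be optimal for it in isolation. A central controller can do more. It can feed a station that is about to starve, hold work away from a congested one, and let one stock of customers act as a buffer for several stations. This paper determines how much such coordination can be worth.

\subsection{Related Research}
Service rate control of a single station is well understood. See George and Harrison \cite{George01} for one adjustable server, and Akgun, Down and Righter \cite{Akgun14} and Xia et al.\ \cite{Xia18} for heterogeneous servers with operating costs.

One line of work on networks describes the \emph{centralized} optimum. Rosberg, Varaiya and Walrand \cite{Rosberg82} and Weber and Stidham \cite{Weber87} prove monotonicity properties for series and cycles of queues. A second line optimizes over \emph{decentralized} policies, under which the stationary distribution has Jackson's product form \cite{Jackson63}. For closed networks this leads to the bang-bang results of Yao and Schechner \cite{Yao89}, Ma and Cao \cite{Ma94}, and Xia and Shihada \cite{Xia13}. These results do not compare the two optima. The linear programs of \cite{Bertsimas94,Kumar94} bound the performance of all policies in a given network, but come with no general approximation factor.

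The closest results concern \emph{speed scaling}. Vaze and Nair \cite{Vaze19} consider layers of servers in series with power functions $cs^{a}$. They show that random routing with simple local speeds is within a factor of optimal that depends only on the power functions. They treat more general networks in \cite{Vaze20}, and Khanna \cite{Khanna26} obtains ratios for stochastic network speed scaling that are independent of the network. These models include routing decisions, which ours does not. On the other hand, under a power law a station can run at a fixed multiple of its load for a fixed multiple of the cost. A finite pool of servers has no such property: just above the load, its marginal cost may jump by any factor, or its capacity may end. To our knowledge, no earlier guarantee for decentralized control is uniform over costs and loads. Our lower bound shows that a uniform guarantee cannot be a constant.

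Our proofs borrow three classical ideas. The first is Watanabe's characterization of Poisson processes \cite{Bremaud81}. The second is the use of a stopped martingale as a bounded test function, as in the theory of martingale transforms \cite{Burkholder66}. The third is repeated splitting at approximate midpoints, as in multiplicative cascades \cite{Kahane76}.

\subsection{Our Contributions}
Let $Q$ be the mean number of customers in the network. By Little's law, it is proportional to the mean delay.

\begin{itemize}
\item A fluctuation inequality: Let $\delta_i$ be the relative mean absolute deviation of the service rate of station $i$. Under every policy, the sum of $1/\delta_i$ over the stations with $\delta_i\le1/16$ is at most a constant times $Q\sqrt{J}$, where $J$ is the number of binary orders of magnitude among these $\delta_i$ (Theorem~\ref{thm:fluct}).

\item Near-optimality of local rules: Any policy can be decentralized at the price of a factor $1+\alpha$ in operating cost and $O(\alpha^{-1}\sqrt{\log N})$ in delay (Theorem~\ref{thm:upper}). Hence the index policies of \cite{Xia18}, run independently, are within $O(\sqrt{\log N})$ of the centralized optimum. The factor is constant if the stations have comparable costs, and it never exceeds $8+4\ln N$ (Theorem~\ref{thm:sum}).

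\item Sharpness: In some series networks with scale economies, every decentralized policy that stays within a constant multiple of the centralized operating cost has $\Omega(\sqrt{\log N})$ times the delay. For the sum of the two costs, the lower bound matches the upper bound up to a factor $(\log\log N)^{3/2}$ (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:fluct} proves the fluctuation inequality, and Section~\ref{sec:rule} deduces the guarantees for local rules. Section~\ref{sec:examples} constructs the examples that show sharpness. Section~\ref{sec:conclusion} concludes.

\section{Optimization Problem in Group-Server Queueing Networks}\label{sec:model}
Customers arrive at station $i\in\{1,\dots,N\}$ from outside in a Poisson stream of rate $\gamma_i\ge0$. After service at $i$, a customer moves to $j$ with probability $p_{ij}$, and otherwise leaves. Feedback is allowed. We assume that every customer eventually leaves, and that the solution of
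\[
\lambda_j=\gamma_j+\sum_i\lambda_ip_{ij}
\]
is positive.

Each station has finitely many groups. Group $g$ of station $i$ has $M_{ig}$ exponential servers, each with rate $\mu_{ig}>0$ and cost $c_{ig}\ge0$ per unit of working time. When $n_i$ customers are present, an action of the station is a vector $\bm m_i$ with
\begin{equation}\label{eq:action}
0\le m_{ig}\le M_{ig},\qquad \sum_g m_{ig}\le n_i .
\end{equation}
Fractional values represent time sharing. The service rate of the station is $u_i=\sum_g\mu_{ig}m_{ig}$.

\begin{assumption}
Each customer in the network costs one unit per unit of time. As in \cite{Xia18}, switching servers and moving customers between the servers of a station are free.
\end{assumption}

A \emph{policy} chooses $\bm m_1,\dots,\bm m_N$ as functions of $\bm n=(n_1,\dots,n_N)$. It is \emph{decentralized} if $\bm m_i$ depends only on $n_i$. It is \emph{stable} if $\bm n(t)$ has a stationary distribution with finite mean, and we regard that distribution as part of the policy. We assume that a stable policy exists. Under a stable policy, flow balance gives $\E u_i=\lambda_i$. We write
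\[
Q_i=\E n_i,\qquad O_i=\E\sum_g c_{ig}m_{ig},\qquad B_i=\E\sum_g m_{ig}\le Q_i,
\]
and put $Q=\sum_iQ_i$, $O=\sum_iO_i$ and $\eta=Q+O$. Let $\eta^*$ be the infimum of $\eta$ over all stable policies, and $\eta^{\dec}$ the infimum over the decentralized ones. The \emph{price of decentralization} is $\eta^{\dec}/\eta^*$.

A central controller gains nothing from memory.

\begin{proposition}\label{pro:memory}
Suppose that a non-anticipating controller with memory makes the queue lengths and actions jointly stationary, with finite means. Then some stable policy has the same $Q$ and $O$.
\end{proposition}
\begin{proof}
In state $\bm n$, use the conditional mean of the action given $\bm n$. It satisfies \eqref{eq:action}. The balance equations for the law of $\bm n$ and the operating cost are affine in the action, so both are preserved.
\end{proof}

We also use the following form of Jackson's theorem.

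\begin{proposition}[Jackson \cite{Jackson63}]\label{pro:jackson}
A decentralized policy is stable if and only if each station $i$ is stable when operated alone with Poisson arrivals of rate $\lambda_i$. The stationary distribution is then the product of those of the isolated stations.
\end{proposition}

If a station does not serve at some positive queue lengths, the states below the largest such length are transient, and the theorem applies to the excess over that length.

Let $\eta_i$ be the optimal average cost of station $i$ in isolation. By Proposition~\ref{pro:jackson},
\begin{equation}\label{eq:dec}
\eta^{\dec}=\eta_1+\dots+\eta_N .
\end{equation}

\noindent\textbf{Remark 1.} The optimality equation of an isolated station is affine in the action, and the polytope \eqref{eq:action} has integral vertices. So time sharing is not needed to attain $\eta_i$. The cost \eqref{eq:dec} is attained by running the index policy of \cite[Theorem~3]{Xia18} at each station. Under scale economies this is the multi-threshold $c/\mu$-rule \cite[Theorems~7 and~9]{Xia18}.

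\section{Fluctuation of Service Rates}\label{sec:fluct}
Fix a stable policy, and define
\begin{equation}
\delta_i:=\frac{\E|u_i-\lambda_i|}{\lambda_i}=\frac{2\,\E(u_i-\lambda_i)^+}{\lambda_i}\le 2 .
\end{equation}
We have $\delta_i>0$, because $u_i=0$ when $n_i$ takes the least value in its support.

An isolated station with small $\delta_i$ needs about $1/\delta_i$ customers to absorb the randomness of its service. In a network those customers may wait at other stations, and one customer may protect several stations on its route. We have to bound this sharing. We begin with two facts about Poisson processes.

\begin{lemma}\label{lem:couple}
Let $D_1,\dots,D_r$ be counting processes with no common jumps and with bounded predictable intensities $\nu_j(t)$ in a filtration $(\mathcal H_t)$. Let $\kappa_j>0$. Using independent auxiliary randomness, form $\Pi_j$ by keeping a point of $D_j$ at time $t$ with probability $\min\{1,\kappa_j/\nu_j(t)\}$, and adding points at rate $(\kappa_j-\nu_j(t))^+$.

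Then the $\Pi_j$ are independent Poisson processes with rates $\kappa_j$. Their increments after any time $t$ are jointly independent of the $\sigma$-field generated by $\mathcal H_t$ and their own past. The expected number of points deleted from or added to $D_j$ in an interval is the integral of $\E|\nu_j(t)-\kappa_j|$ over that interval.
\end{lemma}
\begin{proof}
Adjoin the past of the auxiliary randomness to the filtration. The $\Pi_j$ then have constant intensities $\kappa_j$ and no common jumps. The independence statements are the multivariate form of Watanabe's theorem \cite[Chapter~II]{Bremaud81}. Deletions and additions together have intensity $|\nu_j-\kappa_j|$.
\end{proof}

\begin{lemma}\label{lem:poisson}
If $Y$ is Poisson with mean $s^2$, where $s\ge1$, then $\E|Y-y|\ge0.37s$ for every real $y$.
\end{lemma}
\begin{proof}
Let $Z=Y-Y'$, with $Y'$ an independent copy. Then $\E Z^2=2s^2$ and $\E Z^4=2s^2+12s^4\le14s^4$. By H\"older's inequality,
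\[
2\E|Y-y|\ge\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge0.75s. \qedhere
\]
\end{proof}

Next we assign customers to the stations that they are heading for. Start the network in stationarity at time $0$. Give each customer its whole route in advance, as an independent Markov chain with kernel $(p_{ij})$. At a service completion, move the customer who has been at that station longest. These conventions do not change the law of $\bm n(\cdot)$. Let $\mathcal F_t$ be generated by the initial state and the arrivals and moves up to time $t$. Given $\mathcal F_t$, the remaining routes are independent Markov chains started at the customers' current stations.

Let $S_1,\dots,S_J$ be disjoint nonempty sets of stations. We say that the stations in $S_v$ have \emph{level} $v$, and put
\[
A_v=S_v\cup\dots\cup S_J,\qquad \delta^{(v)}=\max_{j\in A_v}\delta_j .
\]
The \emph{$v$-target} of a customer is the first station of $A_v$ on its remaining route, counting its current station. It is $0$ if there is no such station. For $k\in S_v$ we define the following.
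\begin{itemize}
\item $h_k(i)$ is the probability that a route from $i$ has $v$-target $k$.
\item $a_k(t)$ is the number of customers whose $v$-target is $k$.
\item $I_k$ and $D_k$ count the upward and the downward jumps of $a_k$.
\item $q_k=1-\sum_ip_{ki}h_k(i)$ and $\kappa_k=q_k\lambda_k$. These are positive because every customer leaves.
\end{itemize}
Given $\mathcal F_t$, the variable $a_k(t)$ is a sum of independent indicators, with mean
\[
\bar a_k(t)=\sum_ih_k(i)\,n_i(t).
\]
So the law of $(\bm n(t),a_k(t))$ does not depend on $t$, and
\begin{equation}\label{eq:abar}
\E|a_k(t)-\bar a_k(t)|\le\sqrt{\E a_k},\qquad \sum_{k\in S_v}\E a_k\le Q .
\end{equation}

Let $\mathcal F^v_t$ be generated by $\mathcal F_t$ and the current $v$-targets of all customers. Let $\mathcal G_t$ be generated by $\mathcal F^1_t,\dots,\mathcal F^J_t$. These are filtrations, because past targets are determined by past moves and current targets.

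\begin{lemma}\label{lem:intensity}
Let $k\in S_v$.

(a) In $(\mathcal F^v_t)$, the process $D_k$ has intensity $q_ku_k$, and $I_k$ has intensity
\[
\iota_k=\sum_i\gamma_ih_k(i)+\sum_{j\in A_v\setminus\{k\}}u_j\sum_ip_{ji}h_k(i).
\]
Both intensities have mean $\kappa_k$ and mean absolute deviation at most $\kappa_k\delta^{(v)}$.

(b) In the larger filtration $(\mathcal G_t)$, the intensity of $D_k$ is still $q_ku_k$.
\end{lemma}
\begin{proof}
(a) A customer's $v$-target changes only when it completes service at a station of $A_v$. For a customer at such a station, the $v$-target is that station, and it carries no information about the rest of the route. This gives both intensities. Since $\E a_k(t)$ is constant, $\E\iota_k=q_k\E u_k=\kappa_k$. The deviation bounds hold because all coefficients in $\iota_k$ are nonnegative and $\E|u_j-\lambda_j|\le\lambda_j\delta^{(v)}$ for $j\in A_v$.

(b) Consider the customer who will move next from $k$. Let $\tau$ be the first step at which its remaining route enters $A_v\setminus\{k\}$ or leaves the network. Its next service completion is a jump of $D_k$ exactly when the route does not return to $k$ before $\tau$. This event has probability $q_k$. By the strong Markov property at the first return to $k$, it is independent of the part of the route from step $\tau$ on.

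The customer's targets of levels at most $v$ all equal $k$. Its targets of higher levels are functions of the route from step $\tau$ on. Given $\mathcal F_t$, the other customers' routes are independent of its own. Hence the event still has conditional probability $q_k$ given $\mathcal G_t$.
\end{proof}

With a single level, a level-crossing argument is enough.

\begin{proposition}\label{pro:onelevel}
For every nonempty set $A$ of stations, with $\delta=\max_{k\in A}\delta_k$,
\[
Q\ge|A|\Big(\frac1{2\delta}-\frac14\Big).
\]
\end{proposition}
\begin{proof}
Take $J=1$ and $S_1=A$. Fix $k\in A$ and an integer $r\ge1$. The mean of $\sum_{l=1}^{a_k(t)}(l\wedge r)$ is constant in time, so
\[
\E[\iota_k\,((a_k+1)\wedge r)]=\E[q_ku_k\,(a_k\wedge r)].
\]
It follows that
\[
\kappa_k\Pb(a_k<r)=\E[(\kappa_k-\iota_k)((a_k+1)\wedge r)]+\E[(q_ku_k-\kappa_k)(a_k\wedge r)].
\]
If $X$ has mean zero and $Z$ lies in an interval of length $l$, then $\E[XZ]\le l\,\E|X|/2$. Hence $\Pb(a_k<r)\le(r-\frac12)\delta$, and
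\[
\E a_k\ge\sum_{r\ge1}\big(1-(r-\tfrac12)\delta\big)^+\ge\frac1{2\delta}-\frac\delta8 .
\]
The last step compares the sum with $\int_0^\infty(1-x\delta)^+dx$, for which it is the midpoint rule. Now sum over $k$, and use \eqref{eq:abar} and $\delta\le2$.
\end{proof}

Applying this proposition to $J$ scales separately would lose a factor $J$. The true loss is only $\sqrt J$. The reason is Lemma~\ref{lem:intensity}(b), which provides independent noises at all levels at once, whatever the routing.

\begin{theorem}\label{thm:fluct}
Consider any stable policy and any set $S$ of stations. For $k\in S$, let $L_k\ge16$ be a power of two with $\delta_k\le1/L_k$. If the $L_k$ take $J$ distinct values, then
\begin{equation}\label{eq:main}
\boxed{\ \sum_{k\in S}L_k\le1400\,\sqrt J\;Q .\ }
\end{equation}
\end{theorem}

\begin{proof}
Let $S_v$ consist of the stations with the $v$th smallest value of $L_k$. Then $\delta^{(v)}\le1/L_k$ for $k\in S_v$. Put
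\[
s_k=L_k/12\ge1,\qquad T_k=s_k^2/\kappa_k,\qquad T=\max_kT_k .
\]
Station $k$ is observed in its own window $(T-T_k,T]$.

\emph{Step 1: independent signs.} The processes $D_k$, $k\in S$, have no common jumps, since $D_k$ jumps only at service completions at $k$. Apply Lemma~\ref{lem:couple} to them in $(\mathcal G_t)$. This gives independent Poisson processes $\Pi_k$ of rates $\kappa_k$.

Let $Y_k$ be the number of points of $\Pi_k$ in the window of $k$. It is Poisson with mean $s_k^2$. Set $\xi_k=1$ if $Y_k$ is below its median and $\xi_k=-1$ if it is above. Break ties with an independent coin so that $\E\xi_k=0$. The $\xi_k$ are independent fair signs. By Lemma~\ref{lem:couple},
\begin{equation}\label{eq:indep}
\xi_k\ \text{ is independent of }\ \big(a_k(T-T_k),\,(\xi_l)_{l\ne k}\big).
\end{equation}

For $k\in S_v$, apply Lemma~\ref{lem:couple} also to the pair $(D_k,I_k)$ in $(\mathcal F^v_t)$. We may keep the same $\Pi_k$, because $D_k$ has the same intensity in both filtrations. This turns $I_k$ into a Poisson process of rate $\kappa_k$ that is independent of $\Pi_k$. Let $Y_k'$ be its count in the window. By Lemma~\ref{lem:intensity}(a),
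\begin{equation}\label{eq:window}
a_k(T)=a_k(T-T_k)+Y_k'-Y_k+e_k,\qquad \E|e_k|\le\frac{2s_k^2}{L_k}=\frac{s_k}6 .
\end{equation}
We do not need $Y_k'$ to be independent of the other signs.

\emph{Step 2: a bounded test function.} Call $k\in S_v$ a \emph{record} of a route $\omega$ if $k$ is the first station of $A_v$ on $\omega$. A route has at most one record of each level. Let $Z_v(\omega)$ be the sum of $\xi_l$ over the records $l$ of level greater than $v$. Then $Z_J,Z_{J-1},\dots,Z_0$ is a walk from $0$ with steps in $\{0,\pm1\}$.

Let $R=\lceil4\sqrt J\rceil$, and let $\chi_v(\omega)$ be the indicator that $Z_w(\omega)<R$ for all $w\ge v$. Then
\begin{equation}\label{eq:stopped}
\sum_{v=1}^J\sum_{k\in S_v}\bm1\{k\text{ is a record of }\omega\}\,\chi_v(\omega)\,\xi_k\le R,
\end{equation}
because the left side is the final position of the walk stopped on reaching $R$.

Hold the signs fixed. For $k\in S_v$, let $V_k\in[0,1]$ be the mean of $\chi_v(\omega)$ over a new, independent route $\omega$ from $k$. It depends only on the signs of levels greater than $v$. For each fixed route, the nonzero steps of the walk are at most $J$ independent fair signs. So the maximal form of Hoeffding's inequality gives
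\begin{equation}\label{eq:V}
\E(1-V_k)\le e^{-R^2/(2J)}\le e^{-8}.
\end{equation}

Now average \eqref{eq:stopped} over a new route from station $i$. The station $k\in S_v$ is a record with probability $h_k(i)$. In that case, the records of higher level are those of the part of the route that starts at its first visit to $k$. By the strong Markov property, $\sum_kh_k(i)V_k\xi_k\le R$. This holds for all values of the signs. Multiplying by $n_i(T)$ and summing over $i$, we obtain
\begin{equation}\label{eq:testupper}
\sum_{k\in S}\E[\bar a_k(T)V_k\xi_k]\le RQ .
\end{equation}

\emph{Step 3: the contribution of each station.} By \eqref{eq:indep},
\[
\E[a_k(T-T_k)V_k\xi_k]=0.
\]
Since $Y_k'$ is independent of $\xi_k$, the quantity $\E[(Y_k'-Y_k)\xi_k]$ is the mean distance of $Y_k$ from its median. Lemma~\ref{lem:poisson}, the Cauchy--Schwarz inequality and \eqref{eq:V} give
\[
\E[(Y_k'-Y_k)V_k\xi_k]\ge0.37s_k-\sqrt2\,s_k\,e^{-4}\ge s_k/3 .
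\]
Combine these facts with \eqref{eq:abar}, \eqref{eq:window} and $|V_k\xi_k|\le1$. The result is
\[
\E[\bar a_k(T)V_k\xi_k]\ge\frac{L_k}{72}-\sqrt{\E a_k}\ge\frac{L_k}{144}-\frac{36\,\E a_k}{L_k}.
\]
The levels correspond to distinct powers of two, each at least $16$. So \eqref{eq:abar} gives $\sum_k\E a_k/L_k\le Q/8$. Substituting in \eqref{eq:testupper}, we conclude that
\[
\sum_kL_k\le144(R+4.5)Q\le1400\sqrt J\,Q. \qedhere
\]
\end{proof}

\section{Near-Optimality of the Local $c/\mu$-Rule}\label{sec:rule}
Theorem~\ref{thm:fluct} says that nearly constant service rates force a large population. Conversely, a station whose rate varies reveals spare capacity at an affordable price, and a local policy can use that capacity. Given a stable policy, call station $i$ \emph{heavy} if $B_i>1/2$.

\begin{lemma}\label{lem:local}
Consider any stable policy and any $\alpha\in(0,1]$. Station $i$, in isolation with arrival rate $\lambda_i$, has a stable policy with
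\[
O_i'\le(1+\alpha)O_i,\qquad Q_i'\le2B_i+\frac2{\alpha\delta_i}\,\bm1\{i\text{ is heavy}\}.
\]
\end{lemma}
\begin{proof}
If $B_i\le1/2$, use the action $\E\bm m_i/B_i$ whenever $n_i\ge1$. Its entries sum to one, so it is feasible. Its rate is $\lambda_i/B_i$, so the station is an $M/M/1$ queue with load $B_i$. Therefore $O_i'=O_i$ and $Q_i'=B_i/(1-B_i)\le2B_i$.

If $B_i>1/2$, let $F=\{u_i>\lambda_i\}$, and define
\[
\bar{\bm m}=\E\big[\big(1+\alpha(\bm1_F-\Pb(F))\big)\,\bm m_i\big].
\]
The weight has mean one and lies in $[0,1+\alpha]$. Hence $0\le\bar m_g\le M_{ig}$, the cost rate of $\bar{\bm m}$ is at most $(1+\alpha)O_i$, and $\sum_g\bar m_g\le2B_i$. Its service rate is
\[
\lambda_i+\alpha\E(u_i-\lambda_i)^+=\lambda_i(1+\alpha\delta_i/2).
\]
Let $\theta=\lceil\sum_g\bar m_g\rceil$. Use $\bar{\bm m}$ when $n_i\ge\theta$, and switch all servers off otherwise. The queue length is then $\theta-1$ plus that of an $M/M/1$ queue with mean $2/(\alpha\delta_i)$. Finally, $\theta-1\le2B_i$.
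\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every network, every stable policy and every $\alpha\in(0,1]$, some stable decentralized policy satisfies
\begin{equation}
\boxed{\ O'\le(1+\alpha)\,O,\qquad Q'\le\frac C\alpha\sqrt{\log_2(4N)}\;Q .\ }
\end{equation}
\end{theorem}
\begin{proof}
Use the policies of Lemma~\ref{lem:local} at all stations. By Proposition~\ref{pro:jackson}, $O'\le(1+\alpha)O$ and
\begin{equation}\label{eq:Qprime}
Q'\le2Q+\frac2\alpha\sum_{i\text{ heavy}}\frac1{\delta_i}.
\end{equation}
There are at most $2Q$ heavy stations. So those with $1/\delta_i<16$ contribute at most $32Q$ to the sum.

Suppose that there are other heavy stations. Let $U$ be the largest $1/\delta_i$ among them, and let $S$ consist of those with $1/\delta_i\ge\max\{16,U/N\}$. The remaining ones contribute at most $U\le\sum_{i\in S}1/\delta_i$.

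For $i\in S$, round $1/\delta_i$ down to a power of two $L_i$. The $L_i$ take at most $\log_2(4N)$ values. By Theorem~\ref{thm:fluct}, the sum in \eqref{eq:Qprime} is at most $(32+5600\sqrt{\log_2(4N)})\,Q$.
\end{proof}

We now return to the objective of \cite{Xia18}. Recall that $\eta^{\dec}$ is the cost of running the single-station optimal rule at every station.

\begin{theorem}\label{thm:sum}
Let $J_0$ be the number of distinct values among $\lfloor\log_2\eta_i\rfloor$, $1\le i\le N$. For an absolute constant $C$, every network satisfies
\[
\eta^*\le\eta^{\dec}\le C\sqrt{\min\{J_0,\log_2(4N)\}}\;\eta^* .
\]
In addition, $\eta^{\dec}\le(8+4\ln N)\,\eta^*$.
\end{theorem}
\begin{proof}
It suffices to compare $\eta^{\dec}$ with the cost $\eta$ of an arbitrary stable policy. The bound with $\log_2(4N)$ is Theorem~\ref{thm:upper} with $\alpha=1$.

For the bound with $J_0$, the stations with $\eta_i\le128(O_i+B_i)$ contribute at most $128\eta$ to \eqref{eq:dec}. By Lemma~\ref{lem:local} with $\alpha=1$, any other station is heavy, has $\eta_i>64$, and has $\delta_i\le4/\eta_i$. Apply Theorem~\ref{thm:fluct} to these stations, with
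\[
L_i=2^{\lfloor\log_2\eta_i\rfloor-2}\in(\eta_i/8,\ \eta_i/4].
\]
They contribute at most $11200\sqrt{J_0}\,Q$.

For the last bound, list the heavy stations in increasing order of $\delta_i$. Proposition~\ref{pro:onelevel}, applied to the first $r$ of them, shows that the $r$th has $1/\delta_i\le2Q/r+1/2$. So the sum in \eqref{eq:Qprime} is at most $(3+2\ln N)Q$. Taking $\alpha=1$ gives $\eta^{\dec}\le2O+(8+4\ln N)Q$.
\end{proof}

\noindent\textbf{Remark 2.} Theorem~\ref{thm:sum} also approximates the value of the $N$-dimensional control problem by $N$ one-dimensional ones. Up to the stated factor, $\eta^*$ depends on the routing only through the throughputs $\lambda_i$.

\medskip
\noindent\textbf{Remark 3.} Section~\ref{sec:fluct} uses only that the service rates are bounded and vanish at empty stations. The proof of Lemma~\ref{lem:local} is unchanged if we add the constraint $\sum_gm_{ig}\le1$. So Theorems~\ref{thm:upper} and~\ref{thm:sum} also hold in the classical model where each station has one server, with any finite menu of speeds and any nonnegative costs.

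\section{Examples Showing Sharpness}\label{sec:examples}
One might expect the product form to be optimal up to a constant. It is not.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for every $N=2^J$ with $J\ge4$. In both parts, the network consists of $N$ stations in series, each with at most two groups and with scale economies.

(a) There are a network and a stable policy with $O>0$ such that every stable decentralized policy satisfies
\[
Q'O'\ge c_0\sqrt{\ln N}\;QO .
\]

(b) There is a network with
\[
\eta^{\dec}\ge c_0\,\frac{\sqrt{\ln N}}{(\ln\ln N)^{3/2}}\;\eta^* .
\]
\end{theorem}

By (a), $O'\le(1+\alpha)O$ forces $Q'\ge c_0\sqrt{\ln N}\,Q/(1+\alpha)$. So the dependence on $N$ in Theorem~\ref{thm:upper} is exact.

In the examples, the central controller keeps about $H$ customers in the line. The middle station keeps them divided almost equally between the two halves, the middle station of each half does the same, and so on. Each division may be off by a fraction of order $1/\sqrt J$, because these errors accumulate only through their squares. In this way the same customers provide buffers of total size of order $H\sqrt J$. Under local control, each buffer has to be stocked separately.

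\subsection{The network}
Fix $\sigma\in(0,1/20]$, $K\ge4$ and $b\ge0$. Let $H$ be a large integer. Throughout this section, $o(1)$ refers to $H\to\infty$ with $J,\sigma,K,b$ fixed.

Customers arrive at station $1$ at rate $1$ and visit $1,\dots,N$ in order. A station $k<N$ has \emph{depth} $j\in\{1,\dots,J\}$ if $k$ is an odd multiple of $2^{J-j}$. Its \emph{parents} are
\[
k^-=k-2^{J-j}\quad\text{and}\quad k^+=k+2^{J-j}.
\]
Each parent has smaller depth or belongs to $\{0,N\}$. There are $2^{j-1}$ stations of depth $j$. Put
\[
w_j=\frac{2\sigma H}{2^{j-1}},\qquad \beta_j=\frac b{w_j}=o(1),\qquad \Lambda=\sum_{j=1}^J2^{j-1}w_j=2\sigma JH .
\]
A station of depth $j$ has one \emph{primary} server, with rate $1+\beta_j$ and cost $0$. It also has $M=4N^2$ \emph{reserve} servers, each with rate $1$ and cost $w_j^2$. Station $N$ has only $M$ reserve servers, with rate $1$ and cost $0$. Scale economies hold at every station.

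\subsection{A centralized policy}
We first define an ideal process $\bm x=(x_0,\dots,x_N)\in\mathbb Z^{N+1}$. Here $x_k$ counts the departures from station $k$, up to an offset, and $x_0$ counts the arrivals. For $0<k<N$, let
\[
\ell_k=(\tfrac12-\sigma)x_{k^-}+(\tfrac12+\sigma)x_{k^+},\qquad W_k=2\sigma(x_{k^-}-x_{k^+}).
\]
Call $\bm x$ \emph{admissible} if $x_0-x_N=H$ and $\ell_k\le x_k\le\ell_k+W_k$ for all $0<k<N$. In an admissible state,
\[
x_{k-1}-x_k\ge3^{-J}H\quad\text{and}\quad W_k\ge2\sigma3^{-J}H.
\]
For large $H$, admissible states exist: choose the coordinates in order of depth.

The process has the following \emph{free moves}. At rate $1$, both $x_0$ and $x_N$ increase by one. For $k$ of depth $j$, the coordinate $x_k$ increases by one at rate $1+\beta_j$, unless $x_k+1>\ell_k+W_k$. In that case we call $k$ \emph{blocked}. After each free move, we go through the stations in order of increasing depth, and increase $x_k$ by one if $x_k<\ell_k$. We call this a \emph{push} of $k$.

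Both ends of the interval allowed to $x_k$ are convex combinations of the parents' coordinates. By induction on depth, each coordinate increases by at most one in a transition, and the new state is admissible. Modulo translations, $\bm x$ is a finite Markov chain. Fix any stationary distribution of it. Let $\psi_k$ be the mean rate of pushes of $k$, with $\psi_0=\psi_N=0$. Write $\langle\cdot\rangle_j$ for the average over the stations of depth $j$.

\begin{lemma}\label{lem:moments}
In every admissible state, for all $t\ge1$ and all $j$,
\[
\big\langle(w_j/W_k)^t\big\rangle_j\le\exp(8t^2\sigma^2J).
\]
\end{lemma}
\begin{proof}
At depth one the ratio is $1$. Each width $W$ at depth $j$ gives two widths $W(1\pm\zeta)/2$ at depth $j+1$, with $|\zeta|\le2\sigma$. Moreover,
\[
\frac{(1+\zeta)^{-t}+(1-\zeta)^{-t}}2\le\frac{\cosh(t\zeta)}{(1-\zeta^2)^t}\le e^{2t^2\zeta^2}\le e^{8t^2\sigma^2}.
\]
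The claim follows by induction on $j$.
\end{proof}

\begin{lemma}\label{lem:push}
Define
\[
\varepsilon=2be^{-K}+2\max\big\langle(2Kw_j/W_k-b/2)^+\big\rangle_j,
\]
where the maximum is over all depths and all admissible states. For large $H$, we have $\langle\psi_k\rangle_j\le2\varepsilon/w_j$ for every $j$.
\end{lemma}
\begin{proof}
Fix $k$ of depth $j$. Put $z=K(x_k-\ell_k)/W_k\in[0,K]$, and consider the translation-invariant function
\[
f=\frac{W_k}{K}\,e^{-z}.
\]
Its partial derivatives in $x_k$, $x_{k^-}$ and $x_{k^+}$ are $-e^{-z}$, $\vartheta e^{-z}$ and $(1-\vartheta)e^{-z}$, where
\[
\vartheta=\tfrac12-\sigma+2\sigma(1+z)/K\in[0.4,\,0.6].
\]
In a transition these three coordinates change by $y,y^-,y^+\in\{0,1\}$. The second derivative of $f$ in that direction is
\[
\frac{Ke^{-z}}{W_k}\big(y-\rho y^--(1-\rho)y^+\big)^2,\qquad \rho=\tfrac12-\sigma+\frac{2\sigma z}K\in[0,1].
\]
The square is at most one. Along the segment between the two states, $z$ stays in $[0,K]$, and $e^{-z}/W_k$ changes by a factor $1+o(1)$. So the Taylor remainder is at most $(\frac12+o(1))Ke^{-z}/W_k$.

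The stationary mean drift of $f$ is zero. We bound its three parts.

\emph{Free moves, first order.} Each parent moves freely at rate at most $1+\beta_j/2$. When $k$ is blocked, $e^{-z}\le(1+o(1))e^{-K}$. Every coordinate has mean speed one, so
\[
(1+\beta_j)\,\Pb(k\text{ is blocked})=\beta_j+\psi_k.
\]
Hence this part is at most
\[
-\tfrac12\beta_j\,\E e^{-z}+(1+o(1))e^{-K}(\beta_j+\psi_k).
\]

\emph{Pushes, first order.} Station $k$ can be pushed only from a state with $x_k<\ell_k+1$, where $z=o(1)$. So this part is at most
\[
0.6(\psi_{k^-}+\psi_{k^+})-(1-o(1))\psi_k.
\]

\emph{Remainders.} The three coordinates move freely at total rate at most $3+o(1)$. So this part is at most
\[
\E[2Ke^{-z}/W_k]+o(1)(\psi_k+\psi_{k^-}+\psi_{k^+}).
\]

Adding the three parts and using $e^{-K}<0.02$, we obtain for large $H$
\begin{equation}\label{eq:pushrec}
\psi_k\le\tfrac23(\psi_{k^-}+\psi_{k^+})+2e^{-K}\beta_j+2\,\E\big(2K/W_k-\beta_j/2\big)^+ .
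\end{equation}
Each station of depth $i<j$ is a parent of exactly two stations of depth $j$. Put $P_j=w_j\langle\psi_k\rangle_j$. Averaging \eqref{eq:pushrec} gives
\[
P_j\le\frac43\sum_{i<j}4^{i-j}P_i+\varepsilon.
\]
Since $\frac43\sum_{r\ge1}4^{-r}=\frac49$, induction gives $P_j\le2\varepsilon$.
\end{proof}

Pushes are instantaneous, so we still have to realize the ideal process with actual servers.

\begin{lemma}\label{lem:real}
For large $H$, the network has a stable policy with $Q\le2H$ and $O\le2\varepsilon\Lambda+o(1)$.
\end{lemma}
\begin{proof}
The controller stores $\bm x$ modulo translations, together with \emph{debts} $\Delta_1,\dots,\Delta_N\in\mathbb N$. With $\Delta_0=0$, it maintains the identity
\[
n_k=x_{k-1}-x_k-\Delta_{k-1}+\Delta_k
\]
by the following rules.
\begin{itemize}
\item An arrival triggers the free move of $x_0$ and $x_N$, and raises $\Delta_N$ by one.
\item If $k<N$ is not blocked and $n_k\ge1$, its primary server works. A completion there triggers the free move of $x_k$.
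\item If $k<N$ is not blocked and $n_k=0$, an internal clock of the same rate triggers that move, and raises $\Delta_k$ by one.
\item Each push of $k$ raises $\Delta_k$ by one.
\item The first station with a positive debt runs all $M$ of its reserve servers. Each of their completions lowers that debt by one.
\end{itemize}
All other servers are off. The last rule is feasible, because that station has $n_k\ge3^{-J}H\ge M+1$.

Under these rules, $\bm x$ is exactly the ideal process. Its transitions occur at rate at most $2N$, and each raises the total debt by at most $N$. A positive total debt falls at rate $4N^2$. So the total debt is dominated by a single-server queue with batches of size $N$ and load $1/2$, which does not depend on $H$. Therefore $(\bm x,\bm\Delta)$ has a stationary distribution, in which the total debt has a geometric tail uniformly in $H$.

It follows that $Q=H+\E\Delta_N\le2H$. Also, $n_k=0$ requires $\Delta_{k-1}\ge3^{-J}H$, which has probability exponentially small in $H$. The mean number of working reserve servers at $k<N$ equals the mean rate at which $\Delta_k$ rises. This is $\psi_k$ plus an exponentially small term. Since $w_j^2\le H^2$, Lemma~\ref{lem:push} gives
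\[
O\le\sum_j2^{j-1}w_j^2\cdot\frac{2\varepsilon}{w_j}+o(1)=2\varepsilon\Lambda+o(1).
\]
Proposition~\ref{pro:memory} removes the memory.
\end{proof}

\subsection{Decentralized policies}
\begin{lemma}\label{lem:declower}
Let $H$ be large, and consider a stable decentralized policy. Let $k$ have depth $j$, and let $\phi_k$ be its mean number of working reserve servers. Then
\[
Q_k'\,(\beta_j+\phi_k)\ge1/144 .
\]
\end{lemma}
\begin{proof}
We have $\delta_k=2\E(u_k-1)^+\le\delta:=2(\beta_j+\phi_k)$. We must show that $Q_k'\ge1/(72\delta)$. The throughput is one and every server has rate at most two, so $Q_k'\ge1/2$. This settles the case $\delta>1/6$.

Otherwise, let $s=1/(6\delta)\ge1$. Give each station an independent unit Poisson random measure on $\mathbb R_+^2$, and let its completions be the points below the graph of its service rate. Let $Y$ count the points of the measure of station $k$ in $(0,s^2]\times[0,1]$. Let $I$ count the arrivals to $k$ in $(0,s^2]$. Nothing that happens at $k$ affects the earlier stations, so $I$ and $Y$ are independent. The number of completions at $k$ differs from $Y$ by at most $\delta s^2$ in mean absolute value. By Lemma~\ref{lem:poisson},
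\[
2Q_k'\ge\E|n_k(s^2)-n_k(0)|\ge\E|I-Y|-\delta s^2\ge\frac s3-\delta s^2=\frac1{36\delta}. \qedhere
\]
\end{proof}

\noindent\textbf{Remark 4.} This proof uses only stationarity and the independence of $I$ and $Y$. So Theorem~\ref{thm:lower} remains true, for stationary operation, when each station may use its own entire history and that of all earlier stations. The gain from coordination requires information to travel upstream.

\subsection{Example 1: Delay under an operating budget}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $b=0$, $K=4$ and $\sigma=1/(20\sqrt J)$. Then $\Lambda=H\sqrt J/10$. Lemma~\ref{lem:moments} with $t=1$ gives $\varepsilon\le16e^{0.02}<17$. By Lemma~\ref{lem:real}, for large $H$ there is a policy with $Q\le20\Lambda/\sqrt J$ and $O\le35\Lambda$. Thus
\[
QO\le700\Lambda^2/\sqrt J.
\]
Let $j(k)$ be the depth of $k$. For a decentralized policy, Lemma~\ref{lem:declower} and the Cauchy--Schwarz inequality give
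\[
Q'O'\ge\Big(\sum_{k<N}Q_k'\Big)\Big(\sum_{k<N}\frac{w_{j(k)}^2}{144\,Q_k'}\Big)\ge\frac{\Lambda^2}{144}.
\]
This proves the inequality. Finally $O>0$, since otherwise Theorem~\ref{thm:upper} would give a decentralized policy with $O'=0$.
\end{proof}

\subsection{Example 2: Holding plus operating cost}
Here the primary servers get a little spare capacity, so that the central controller seldom needs the reserves.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $K=\max\{4,\ln J\}$, $b=8K$ and $\sigma=1/(20\sqrt{JK})$. Then $\Lambda=H\sqrt{J/K}/10$. With $t=2K$,
\[
(2Kw_j/W_k-b/2)^+=4K\Big(\frac{w_j}{2W_k}-1\Big)^+\le4K\Big(\frac{w_j}{2W_k}\Big)^{t}.
\]
By Lemma~\ref{lem:moments}, the average of the right side over depth $j$ is at most $4K\,4^{-K}e^{0.08K}\le4Ke^{-K}$. Hence $\varepsilon\le24Ke^{-K}\le24K/J$. Since $K\le J$, we have $2\varepsilon\Lambda\le4.8H$. So Lemma~\ref{lem:real} gives $\eta^*\le7H$ for large $H$.

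Now consider a station $k$ of depth $j$ under a decentralized policy. If $Q_k'<w_j/(288b)$, then Lemma~\ref{lem:declower} gives $\phi_k\ge b/w_j$, so its operating cost is at least $bw_j$. In either case, its total cost is at least $w_j/(288b)$. Therefore
\[
\eta^{\dec}\ge\frac\Lambda{288b}=\frac{H\sqrt J}{23040\,K^{3/2}} .
\]
Since $J=\log_2N$, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The single-station rules of \cite{Xia18} remain nearly optimal in every open Jackson network, at every load and for all server costs. With the operating cost held within a fixed factor greater than one, the worst-case delay penalty of decentralization has exact order $\sqrt{\log N}$. For the sum of the costs, the penalty is $(\log N)^{1/2+o(1)}$, and it can be large only when the stations' costs occupy many orders of magnitude.

Some questions remain. For the sum of the costs, our bounds differ by a factor $(\log\log N)^{3/2}$. The constants in the square-root bounds are large, so $8+4\ln N$ is the better guarantee at practical sizes. We have assumed a common holding cost rate; with unequal rates, a central controller can also move waiting to the stations where it is cheap. Setup costs, controlled routing and multiple customer classes lie outside the present argument.

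\end{document}
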